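\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\rmt}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Competing with the best partition in block Kaczmarz\\ and block Jacobi methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of block Kaczmarz, block Cimmino and block Jacobi methods depends on how the rows are grouped, and the groups are usually chosen by heuristics. We study how close an efficient algorithm can come to the best grouping. Suppose that $\mbf A$ has $m$ independent rows and that some unknown partition into blocks of at most $\tau$ rows has condition number at most $\theta$. We find a partition into blocks of at most $\tau$ rows with condition number $(2\theta)^{O(\log^2\tau)}$, using $\nnz(\mbf A)\,(2\theta)^{O(\log^2\tau)}\log^{O(1)}m$ arithmetic operations. Neither bound involves the condition number of $\mbf A$. For every fixed $\tau$, the exponent of $\theta$ can be lowered to $1+\log_2\tau$ in polynomial time. This exponent is optimal up to a factor $O(\log\log\tau)$ unless $\mathrm{P}=\mathrm{NP}$. For dependent rows, any guarantee of this kind is NP-hard to obtain.
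\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{kaczmarz} solves
$$\mbf A\mbf x=\mbf b,\qquad \mbf A\in\R^{m\times n},\qquad \mbf b\in\R^m,$$
by projecting the iterate onto one equation after another. Its block versions \cite{elfving} project onto several equations at once. Given a partition $\cP$ of the row indices into $s$ blocks, the randomized block Kaczmarz (RBK) algorithm \cite{paved} draws $B\in\cP$ uniformly and sets
$$\mbf x^k=\mbf x^{k-1}-(\mbf A_{B,:})^\dag(\mbf A_{B,:}\mbf x^{k-1}-\mbf b_B).$$
The randomized double block Kaczmarz (RDBK) algorithm \cite{rdbk} handles inconsistent systems by adding a similar step for $\mbf A^\rmt\mbf z=\mbf 0$ on a partition of the columns.

The partition enters the analysis through the sum of projectors
$$\mbf H_\cP=\sum_{B\in\cP}(\mbf A_{B,:})^\dag\mbf A_{B,:}.$$
Write $1/\gamma(\cP)$ for its smallest nonzero eigenvalue and $\Lambda(\cP)$ for its largest, and call $\kappa(\cP)=\gamma(\cP)\Lambda(\cP)$ the condition number of $\cP$. For a consistent system and $\mbf x^0$ in the row space of $\mbf A$, RBK satisfies the standard estimate
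\begin{equation}\label{rate}
\E\big[\|\mbf x^k-\mbf A^\dag\mbf b\|_2^2\big]\le\Big(1-\frac1{s\gamma(\cP)}\Big)^k\|\mbf x^0-\mbf A^\dag\mbf b\|_2^2.
\end{equation}
The expected error is $(\mbf I-\mbf H_\cP/s)^k(\mbf x^0-\mbf A^\dag\mbf b)$, so the exponent in (\ref{rate}) is sharp within a factor of two. The block Cimmino method with conjugate gradient acceleration needs $O(\sqrt{\kappa(\cP)})$ iterations per digit. If the rows are independent, then $\kappa(\cP)$ is also the condition number of $\mbf K=\mbf A\mbf A^\rmt$ after block Jacobi preconditioning.

Du, Si, and Sun \cite{rebk} replaced the pseudoinverses in RDBK by the scaled transposes $\alpha(\mbf A_{B,:})^\rmt/\|\mbf A_{B,:}\|_{\mathrm F}^2$, and they named the design of better partitions as a topic for further work. Their formula for the expected iterate does not contain the partition. Hence no grouping of the raw rows frees their method from the condition number of $\mbf A$. If the rows of each block are orthonormalized once, however, their step with $\alpha=|B|$ is the RBK step, and the grouping can change the rate without limit.

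For example, let $\mbf K=\mbf C\otimes\mbf E$, where
$$\mbf C=0.1\,\mbf I+0.9\,\mbf 1\mbf 1^\rmt,\qquad \mbf E=(1+\varepsilon)\mbf I-\tfrac13\mbf 1\mbf 1^\rmt$$
are of order three. The partition with diagonal blocks $\mbf E$ has condition number $28$. The partition that keeps the most nearly parallel rows together has diagonal blocks proportional to $\mbf C$, and its condition number is $1+1/\varepsilon$.

Existing partitioners are heuristics based on the sparsity pattern or on the inner products of rows \cite{pablo,drummond,torun}. The example shows that the largest inner products can be misleading. Pavings and random partitions come with convergence bounds \cite{paved,mendler}, but these bounds make no comparison with the best partition. Optimality results are available when the structure is given in advance. Demmel \cite{demmel} compares block Jacobi with the best block diagonal preconditioner on the same blocks. Qu et al.\ \cite{qu} compute optimal diagonal preconditioners. Jambulapati et al.\ \cite{jlmsst} approximate the best diagonal preconditioner, or the best one from an explicit dictionary, in nearly linear time when the optimal condition number is small. We know of no earlier efficient algorithm that is guaranteed to compete with the best partition.

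Let $\gamma_\tau$ and $\kappa_\tau$ be the minima of $\gamma(\cP)$ and $\kappa(\cP)$ over partitions into blocks of at most $\tau$ rows. We prove the following. In (1)--(3) the rows are independent, and the algorithms return blocks of at most $\tau$ rows.
\begin{itemize}
\item[(1)] A partition with condition number $(2\kappa_\tau)^{O(\log^2\tau)}$ can be found with a number of operations polynomial in $m$, $n$ and $\log\kappa_\tau$. For fixed $\tau$, one with condition number at most $C_\tau\kappa_\tau^{1+\log_2\tau}$ can be found in polynomial time. The same holds for $\gamma$ (Theorem \ref{main} and Remark \ref{search}).
\item[(2)] Given $\theta\ge\kappa_\tau$, a partition with condition number $(2\theta)^{O(\log^2\tau)}$ can be found in $\nnz(\mbf A)(2\theta)^{O(\log^2\tau)}\log^{O(1)}m$ operations (Theorem \ref{fast}). For bounded $\tau$ and $\theta$, the existence of a good partition therefore suffices to solve the system in nearly linear time.
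\item[(3)] For some $c>0$ and every sufficiently large fixed $\tau$, it is NP-hard to reach $m^{O(1)}\kappa_\tau^{c\log\tau/\log\log\tau}$, and likewise for $\gamma$ (Theorem \ref{hard}).
\item[(4)] For dependent rows, it is NP-hard to distinguish $\kappa_3\le4$ from $\kappa_3\ge2^m$ (Theorem \ref{dep}).
\end{itemize}

The algorithms never choose among competing partitions. They merge two groups only after certifying that every good partition keeps them together. The main point is that such forced merges are enough: if the remaining groups can be separated two at a time, then they can be separated all at once (Lemma \ref{isolate}). This is analogous to passing from separation to interpolation for bounded analytic functions \cite{carleson}. Our proof adapts a halving argument of the kind used by Wigderson and Yehudayoff \cite{wy}. The proof of (3) builds on Feige's partition systems \cite{feige} and on decoding functions to short lists of labels, as in \cite{agh}.

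{\it Organization of the paper}. Section 2 presents two partitioning algorithms and their analysis. Section 3 contains the hardness results, and Section 4 lists what remains open.

{\it Notation}. We write $[m]=\{1,\ldots,m\}$, $\circ$ for the entrywise product, $\preceq$ for the semidefinite order, and $\|\mbf x\|_{\mbf K}^2=\mbf x^\rmt\mbf K\mbf x$. Powers of vectors are entrywise. The indicator vector of a set $S$ is $\mbf 1_S$. The matrix $\mbf K_{S,S}$ is a principal submatrix, and $\mbf K_\cP$ is obtained from $\mbf K$ by setting all entries outside the diagonal blocks of $\cP$ to zero. A partition $\cQ$ refines $\cP$ if each block of $\cQ$ lies in a block of $\cP$. We assume that $\mbf A$ has no zero row or column and write $\nnz(\mbf A)$ for its number of nonzero entries. Operation counts refer to exact arithmetic, with comparisons and square roots. ``Polynomial time'' refers to bit operations on rational input.

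\section{The partitioning algorithms}

In this section $\mbf A$ has full row rank, so $\mbf K=\mbf A\mbf A^\rmt$ is positive definite. Since $\mbf H_\cP=\mbf A^\rmt\mbf K_\cP^{-1}\mbf A$, the numbers $\gamma(\cP)$ and $\Lambda(\cP)$ are the best constants in
\begin{equation}\label{sandwich}
\mbf K_\cP\preceq\gamma(\cP)\mbf K,\qquad \mbf K\preceq\Lambda(\cP)\mbf K_\cP.
\end{equation}
Both are at least one, because $\mbf K_\cP^{-1}\mbf K$ has trace $m$. Fix an integer $\tau\ge2$ and a number $\theta\ge1$. We call $\cP$ \emph{feasible} if its blocks have at most $\tau$ elements and $\gamma(\cP)\le\theta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\mbf K_\cP\preceq\tau\mbf K_\cQ\quad\text{if $\cQ$ refines $\cP$ and the blocks of $\cP$ have size at most $\tau$.}
\end{equation}

For $T\subseteq[m]$ and a vector $\mbf f$ indexed by $T$, define
$$N_T(\mbf f)=\max\{\|\mbf f\circ\mbf x\|_{\mbf K}:\ \mbf x\text{ is supported in }T,\ \|\mbf x\|_{\mbf K}=1\}.$$
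This is an operator norm of $\diag(\mbf f)$. Therefore
$$N_T(\mbf 1)=1,\qquad \|\mbf f\|_\infty\le N_T(\mbf f),\qquad N_T(\mbf f\circ\mbf g)\le N_T(\mbf f)N_T(\mbf g).$$
The norm does not increase when $\mbf f$ is restricted to a subset of $T$.

Let $T$ be a union of blocks of a partition $\cQ$, and let $B,B'\subseteq T$ be two of these blocks. A \emph{separator} of $B$ and $B'$ on $T$ is a vector $\mbf f\in[0,1]^T$, constant on each block of $\cQ$, such that
$$\mbf f\ge0.9\text{ on }B,\qquad \mbf f\le0.1\text{ on }B',\qquad N_T(\mbf f)\le\sqrt\theta.$$

\begin{lemma}\label{tests}
Given $\mbf K_{T,T}$, there are two tests, each of which either finds a separator of $B$ and $B'$ on $T$ or declares the pair \emph{linked}.
\begin{itemize}
\item The \emph{convex test} uses $|T|^{O(1)}\log(2\theta)$ operations.
\item The \emph{exhaustive test} uses $|T|^{\tau+O(1)}$ operations, and its separators have entries in $\{0,1\}$.
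\end{itemize}
For either test, if $\cQ$ refines a feasible partition $\cP$, then linked blocks lie in the same block of $\cP$.
\end{lemma}

\begin{proof}
Suppose that $\cQ$ refines a feasible $\cP$, and that $S\in\cP$ contains $B$ but not $B'$. By (\ref{sandwich}),
$$\|\mbf 1_S\circ\mbf x\|_{\mbf K}^2\le\mbf x^\rmt\mbf K_\cP\mbf x\le\theta\|\mbf x\|_{\mbf K}^2,$$
so $\mbf f^*=\mbf 1_{S\cap T}$ is a separator. We must show that each test finds a separator in this situation. Abbreviate $\mbf K_{T,T}$ to $\mbf K$ and put $\mbf F=\diag(\mbf f)$. The norm condition reads $\mbf F\mbf K\mbf F\preceq\theta\mbf K$. Symmetric Gaussian elimination either verifies it or produces an $\mbf x$ with $\|\mbf F\mbf x\|_{\mbf K}>\sqrt\theta\|\mbf x\|_{\mbf K}$.

The exhaustive test checks the indicators of all subsets of $T$ with at most $\tau$ elements. These include $\mbf f^*$.

For the convex test, give the space of vectors that are constant on blocks the Euclidean norm
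$$\|\mbf f\|_{\mathrm E}^2=\|\mbf K^{1/2}\mbf F\mbf K^{-1/2}\|_{\mathrm F}^2=\mbf f^\rmt(\mbf K\circ\mbf K^{-1})\mbf f.$$
Then $N_T(\mbf f)\le\|\mbf f\|_{\mathrm E}\le\sqrt{|T|}\,N_T(\mbf f)$. The separators form a convex set inside the ball of radius $\sqrt{|T|\theta}$ about the origin. This set contains the ball of radius $0.05$ about $0.9\,\mbf f^*+0.05\,\mbf 1$. Indeed, every vector in that ball satisfies the entrywise conditions and has $N_T\le0.9\sqrt\theta+0.1\le\sqrt\theta$.

If $\mbf f$ violates the norm condition at $\mbf x$, then
$$(\mbf f'\circ\mbf x)^\rmt\mbf K\mbf F\mbf x\le\sqrt\theta\,\|\mbf x\|_{\mbf K}\|\mbf F\mbf x\|_{\mbf K}$$
is a linear inequality that holds for all separators $\mbf f'$ and fails for $\mbf f$. We can thus run the ellipsoid method \cite{gls} from the larger ball. Within $O(|T|^2\log(2|T|\theta))$ steps it either finds a separator or reaches a volume below that of the smaller ball. In the second case, which cannot occur if $\mbf f^*$ exists, we declare the pair linked.
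\end{proof}

Our first algorithm may use either test.

\begin{center}
\begin{tabular*}{145mm}{l}
\toprule {\bf Algorithm 1:} Partitioning by forced merges\\
\hline
\qquad Initialize $\cQ=\{\{1\},\ldots,\{m\}\}$.\\
\qquad {\bf repeat}\\
\qquad\qquad Test every pair of blocks of $\cQ$ on $T=[m]$\\
\qquad\qquad Merge each connected component of the graph of linked pairs\\
\qquad {\bf until} no pair is linked\\
\bottomrule
\end{tabular*}
\end{center}

\subsection{The condition number of the computed partition}

The quality of the output is measured by
$$\Gamma:=\begin{cases}4\tau\,(9\theta)^{12\ln^2(2\tau)}&\text{for the convex test},\\[1mm] 4\tau\,(16\tau^2\theta)^{\log_2\tau}&\text{for the exhaustive test}.\end{cases}$$
With $\{0,1\}$ separators one could isolate a block by multiplying one separator for each other block, but this would give an exponent of order $\tau$. The next lemma avoids that loss.

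\begin{lemma}\label{isolate}
Let $T$ be a union of $q\le\tau$ blocks of $\cQ$. Suppose that every two of them have a separator on $T$, with entries in $\{0,1\}$ in the case of the exhaustive test. Then
$$(\mbf K_\cQ)_{T,T}\preceq\Gamma\,\mbf K_{T,T}.$$
\end{lemma}

\begin{proof}
For $\mbf x$ supported in $T$ we have $\mbf x^\rmt\mbf K_\cQ\mbf x=\sum_B\|\mbf 1_B\circ\mbf x\|_{\mbf K}^2$. It therefore suffices to prove $N_T(\mbf 1_B)^2\le\Gamma/\tau$ for each block $B\subseteq T$.

Identify the vectors that are constant on blocks with $\R^q$, and let $\|\mbf u\|_*=\max\{\mbf u^\rmt\mbf g:\mbf g\in\R^q,\ N_T(\mbf g)\le1\}$ be the dual norm. By duality, our goal is
\begin{equation}\label{dual}
\|\mbf u\|_\infty\le\sqrt{\Gamma/\tau}\,\|\mbf u\|_*\qquad\text{for all }\mbf u\in\R^q.
\end{equation}
The properties of $N_T$ give
\begin{equation}\label{dualprop}
|\mbf 1^\rmt\mbf v|\le\|\mbf v\|_*,\qquad \|\mbf f\circ\mbf v\|_*\le N_T(\mbf f)\|\mbf v\|_*.
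\end{equation}

Start from $\mbf v=\mbf u\neq\mbf 0$. We modify $\mbf v$ repeatedly and stop as soon as $|\mbf 1^\rmt\mbf v|\ge\frac12\|\mbf v\|_\infty$. Suppose that we have not stopped, and let $|v_i|=\|\mbf v\|_\infty$. Then $\sum_{l\ne i}|v_l|>\frac12\|\mbf v\|_\infty$, so some $j\ne i$ has
$$|v_j|\ge\|\mbf v\|_\infty/(2\tau).$$
Take a separator $\mbf f$ of these two blocks. After exchanging $\mbf f$ and $\mbf 1-\mbf f$ if necessary,
$$f_i\ge0.9,\qquad 1-f_j\ge0.9,\qquad N_T(\mbf f)\le2\sqrt\theta,\qquad N_T(\mbf 1-\mbf f)\le2\sqrt\theta.$$

{\it Separators with entries in $\{0,1\}$}. Replace $\mbf v$ by whichever of $\mbf f\circ\mbf v$ and $(\mbf 1-\mbf f)\circ\mbf v$ has the smaller support. The size of the support is at least halved. The new vector retains $v_i$ or $v_j$, so $\|\mbf v\|_\infty$ drops by a factor of at most $2\tau$. The process therefore stops after $h\le\log_2\tau$ steps. At that point (\ref{dualprop}) yields
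$$(2\tau)^{-h}\|\mbf u\|_\infty\le\|\mbf v\|_\infty\le2\|\mbf v\|_*\le2(2\sqrt\theta)^h\|\mbf u\|_*,$$
which implies (\ref{dual}).

{\it General separators}. Now the support need not shrink, and we replace its size by
$$\Phi(\mbf v)=\sum_l|v_l|^{1/r},\qquad r=\lceil4\ln(2\tau)\rceil.$$
Since $\mbf f\in[0,1]^q$,
$$\Phi(\mbf f^r\circ\mbf v)+\Phi((\mbf 1-\mbf f)^r\circ\mbf v)=\Phi(\mbf v).$$
Replace $\mbf v$ by whichever of these two vectors has the smaller $\Phi$, and call it $\mbf v'$. Its entry $i$ or $j$ shows that
$$\|\mbf v'\|_\infty^{1/r}\ge0.9\,(2\tau)^{-1/r}\|\mbf v\|_\infty^{1/r}\ge0.9\,e^{-1/4}\|\mbf v\|_\infty^{1/r}\ge0.7\,\|\mbf v\|_\infty^{1/r}.$$
The ratio $\Phi(\mbf v)/\|\mbf v\|_\infty^{1/r}$ always lies in $[1,\tau]$, and each step divides it by at least $1.4$. Hence the process stops after $h\le3\ln\tau$ steps, and $rh\le12\ln^2(2\tau)$. At that point
$$0.7^{rh}\|\mbf u\|_\infty\le\|\mbf v\|_\infty\le2\|\mbf v\|_*\le2(2\sqrt\theta)^{rh}\|\mbf u\|_*.$$
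Since $2/0.7<3$, this implies (\ref{dual}).
\end{proof}

\begin{theorem}\label{main}
The output $\cQ$ of Algorithm 1 refines every feasible partition $\cP$. For every such $\cP$,
$$\gamma(\cQ)\le\Gamma\,\gamma(\cP),\qquad \kappa(\cQ)\le\tau\Gamma\,\kappa(\cP).$$
Given $\mbf K$, the algorithm uses $m^{O(1)}\log(2\theta)$ operations with the convex test and $m^{\tau+O(1)}$ operations with the exhaustive test.
\end{theorem}

\begin{proof}
By Lemma \ref{tests} and induction, the current partition always refines $\cP$. At termination every two blocks of $\cQ$ have a separator on $[m]$. Restrict these separators to a block $S\in\cP$ and apply Lemma \ref{isolate} with $T=S$. Doing so for every $S$ gives $\mbf K_\cQ\preceq\Gamma\mbf K_\cP$, and hence $\gamma(\cQ)\le\Gamma\gamma(\cP)$. By (\ref{cs}), $\Lambda(\cQ)\le\tau\Lambda(\cP)$. There are at most $m$ rounds, each with at most $m^2$ tests.
\end{proof}

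\begin{remark}\label{search}
The optimum need not be known. Run Algorithm 1 for $\theta=1,2,4,\ldots$, store the outputs whose blocks have size at most $\tau$, and stop when a stored partition has $\gamma\le\theta$. By Theorem \ref{main} for the first $\theta\ge\gamma_\tau$, the partition returned satisfies
$$\gamma(\cQ)\le(2\gamma_\tau)^{O(\log^2\tau)}\qquad\text{or}\qquad\gamma(\cQ)\le C_\tau\gamma_\tau^{1+\log_2\tau},$$
according to the test. Here $C_\tau$ depends only on $\tau$. The same procedure works for $\kappa$, with $\gamma$ and $\Lambda$ rounded up to powers of two in the stopping rule. The exhaustive version only checks rational matrices for semidefiniteness, so it runs in polynomial time for fixed $\tau$.
\end{remark}

\begin{remark}
If $\cP$ is feasible and every proper refinement of $\cP$ has $\gamma>\Gamma\theta$, then Algorithm 1 returns exactly $\cP$. If the algorithm ever creates a block of more than $\tau$ rows, then it has proved that $\gamma_\tau>\theta$.
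\end{remark}

\subsection{Finding the partition in nearly linear time}

Algorithm 1 costs more than a direct solve. Its tests remain valid on small sets $T$, however, and a polynomial filter can tell us which small sets to examine. We first recall how to locate large entries from matrix-vector products. The method is a standard combination of hashing with random signs \cite{ccf} and bit testing \cite{cm}.

\begin{lemma}\label{heavy}
Let $\mbf G\in\R^{m\times m}$ be symmetric with $\|\mbf G\|_2\le1$, and let $\eta,\delta\in(0,1/2)$. There is a number $Z=O(\eta^{-2}\log^3(m/\delta))$ such that $Z$ products with $\mbf G$ and $mZ^{O(1)}$ further operations produce sets $J_1,\ldots,J_m\subseteq[m]$ with the following properties. Each has size at most $Z$, and $j\in J_i$ if and only if $i\in J_j$. With probability at least $1-\delta$, we have $j\in J_i$ whenever $|G_{ij}|\ge\eta$.
\end{lemma}

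\begin{proof}
Let $\ell=\lceil\log_2(m+1)\rceil$ and $\nu=\lceil8\ell/\eta^2\rceil$. In one trial, give each index an independent uniform sign and an independent uniform bucket in $[\nu]$. For each bucket and each of the $\ell$ binary digits, form the vector that carries the signs of the indices in that bucket having that digit equal to one, and is zero elsewhere. Multiply these vectors by $\mbf G$. For each $i$ and each bucket, form a candidate index by reading a digit as one when the $i$th entry of the corresponding product exceeds $\eta/2$ in modulus.

Suppose that $|G_{ij}|\ge\eta$. In each product for the bucket of $j$, the contribution of the indices other than $j$ to entry $i$ has second moment at most $1/\nu$. By Chebyshev's inequality, all $\ell$ contributions are smaller than $\eta/2$ in modulus with probability at least $1/2$. In that event $j$ is a candidate for $i$. Run $\lceil\log_2(m^2/\delta)\rceil$ trials, and put $j$ in $J_i$ if each of $i$ and $j$ has been a candidate for the other. A union bound finishes the proof.
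\end{proof}

\begin{center}
\begin{tabular*}{145mm}{l}
\toprule {\bf Algorithm 2:} Partitioning by local forced merges\\
\hline
\qquad Let $p=\lceil16\theta^2\tau^3\Gamma\rceil$ and $\eta=(32\tau^4\Gamma)^{-1/2}$. Initialize $\cQ=\{\{1\},\ldots,\{m\}\}$.\\
\qquad {\bf for} $\tau$ rounds {\bf do}\\
\qquad\qquad Factor $\mbf K_\cQ=\mbf L\mbf L^\rmt$ block by block\\
\qquad\qquad Define, without forming them, $\mbf M=\mbf L^{-1}\mbf K\mbf L^{-\rmt}$ and $\mbf G=(\mbf I-\mbf M/(\theta\tau))^p$\\
\qquad\qquad Compute $J_1,\ldots,J_m$ by Lemma \ref{heavy}, with failure probability $\delta/\tau$\\
\qquad\qquad For each $i$, let $T_i$ be the union of the blocks that meet $J_i$\\
\qquad\qquad For each $i$, test on $T_i$ every pair of blocks contained in $T_i$\\
\qquad\qquad Merge each connected component of the graph of linked pairs\\
\bottomrule
\end{tabular*}
\end{center}

\begin{theorem}\label{fast}
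Let $\theta\ge\kappa_\tau$ and $0<\delta<1/2$. The output $\cQ$ of Algorithm 2 refines every feasible partition, so its blocks have at most $\tau$ rows. With probability at least $1-\delta$,
$$\kappa(\cQ)\le34\,\theta^2\tau^4\,\Gamma.$$
The algorithm uses $\nnz(\mbf A)(\Gamma\log(m/\delta))^{O(1)}$ operations with the convex test and $\nnz(\mbf A)(\Gamma\log(m/\delta))^{O(\tau)}$ operations with the exhaustive test.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{tests}. Let $\cP$ attain $\kappa_\tau$. It is feasible, and $\Lambda(\cP)\le\theta$. In every round $\mbf L$ is block diagonal with respect to $\cP$, so $\mbf M_\cP=\mbf L^{-1}\mbf K_\cP\mbf L^{-\rmt}$. By (\ref{sandwich}) and (\ref{cs}),
\begin{equation}\label{M}
\mbf M_\cP\preceq\theta\mbf M,\qquad \mbf M_\cP\preceq\tau\mbf I,\qquad \mbf M\preceq\theta\tau\mbf I.
\end{equation}
Thus $\mbf 0\preceq\mbf G\preceq\mbf I$, and Lemma \ref{heavy} applies. With probability at least $1-\delta$ it succeeds in all rounds, which we now assume.

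Call $S\in\cP$ \emph{bad} in a round if $\lambda_{\min}(\mbf M_{S,S})\le\theta\tau/(2p)$. We claim that a merge then takes place inside $S$.

Bernoulli's inequality gives $\mbf G\succeq\mbf I-p\mbf M/(\theta\tau)$. Hence $\mbf G_{S,S}$ has an eigenvalue of at least $1/2$, and $G_{ii}\ge1/(2\tau)\ge\eta$ for some $i\in S$. Let $\mbf g$ be the $i$th column of $\mbf G$. Since $\xi(1-\xi)^{2p}\le1/(2p)$ on $[0,1]$, we have $\|\mbf g\|_{\mbf M}^2\le\theta\tau/(2p)$. Then (\ref{M}) gives
$$\|\mbf 1_S\circ\mbf g\|_{\mbf M}^2\le\mbf g^\rmt\mbf M_\cP\mbf g\le\theta^2\tau/(2p).$$
Put $R=T_i\cap S$. This is a union of blocks of $\cQ$, and it contains $i$. The entries of $\mbf g$ on $S\setminus R$ are smaller than $\eta$ in modulus, and $\mbf M_{S,S}\preceq\tau\mbf I$. Therefore $\|\mbf 1_{S\setminus R}\circ\mbf g\|_{\mbf M}^2\le\tau^2\eta^2$. Using $\|\mbf 1_R\circ\mbf g\|_2\ge1/(2\tau)$, we obtain
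$$\lambda_{\min}(\mbf M_{R,R})\le\frac{\|\mbf 1_R\circ\mbf g\|_{\mbf M}^2}{\|\mbf 1_R\circ\mbf g\|_2^2}\le4\tau^2\Big(\frac{\theta^2\tau}{p}+2\tau^2\eta^2\Big)\le\frac1{2\Gamma}.$$
If no two blocks in $R$ were linked by the tests on $T_i$, their separators would restrict to $R$, and Lemma \ref{isolate} would give $\lambda_{\min}(\mbf M_{R,R})\ge1/\Gamma$. This proves the claim.

Merges inside a given $S$ occur in at most $\tau-1$ rounds. So there is a round, with current partition $\cQ'$, in which $S$ is not bad. Since $\cQ'$ refines the output $\cQ$, inequality (\ref{cs}) gives
$$(\mbf K_\cQ)_{S,S}\preceq\tau(\mbf K_{\cQ'})_{S,S}\preceq\frac{2p}{\theta}\mbf K_{S,S}.$$
Thus $\mbf K_\cQ\preceq(2p/\theta)\mbf K_\cP$ and $\mbf K_\cP\preceq\tau\mbf K_\cQ$. It follows that
$$\kappa(\cQ)\le\frac{2p\tau}{\theta}\kappa(\cP)\le2p\tau\le34\,\theta^2\tau^4\Gamma.$$

It remains to count operations. The numbers $\tau$, $\theta$, $p$ and $1/\eta$ are all $\Gamma^{O(1)}$. Forming and factoring $\mbf K_\cQ$ costs $O(\tau^2\nnz(\mbf A))$, and a product with $\mbf G$ costs $O(p\tau\nnz(\mbf A))$. Each $T_i$ has at most $\tau Z$ elements. By the symmetry of the sets $J_i$, each row belongs to at most $\tau Z$ of the sets $T_i$. All matrices $\mbf K_{T_i,T_i}$ can therefore be formed in $O(\tau^2Z^2\nnz(\mbf A))$ operations. Each round performs at most $m\tau^2Z^2$ tests, whose cost is given by Lemma \ref{tests}.
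\end{proof}

\begin{remark}\label{solve}
After a successful run of Algorithm 2 with the convex test, estimate (\ref{rate}) shows that RBK reduces the mean square error by a factor $\varepsilon$ in
$$\nnz(\mbf A)\,(2\theta)^{O(\log^2\tau)}\log(1/\varepsilon)$$
expected operations. For example, if $\theta\le\log^{O(1)}m$ and $\tau\le\exp(\log^{0.49}m)$, then partitioning and solving together cost $\nnz(\mbf A)\,m^{o(1)}\log(1/\varepsilon)$, however ill-conditioned $\mbf A$ is.

If $\mbf A$ has full column rank, apply the algorithm to $\mbf A^\rmt$. Starting from $\mbf z=\mbf b$ and $\mbf x=\mbf 0$, use the column steps of RDBK,
$$\mbf d=(\mbf A_{:,B})^\dag\mbf z,\qquad \mbf z\leftarrow\mbf z-\mbf A_{:,B}\mbf d,\qquad \mbf x_B\leftarrow\mbf x_B+\mbf d.$$
The same bound then holds for $\|\mbf A(\mbf x-\mbf A^\dag\mbf b)\|_2^2$, whether or not the system is consistent. Finally, Algorithm 2 uses only products with $\mbf K$ and principal submatrices of $\mbf K$. It therefore also chooses the blocks of a block Jacobi preconditioner for any positive definite matrix.
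\end{remark}

\section{Hardness results}

\subsection{The exponent must grow with the block size}

We first turn an algebraic notion of degree into an exponent of the condition number.

\begin{lemma}\label{filtration}
Let $V_0\subseteq V_1\subseteq\cdots\subseteq V_{d+1}=\R^m$ be subspaces such that $V_0$ is spanned by $\mbf 1$, and $\mbf f\circ\mbf g\in V_{j+1}$ whenever $\mbf f\in V_1$, $\mbf g\in V_j$ and $j\le d$. Let $\mbf\Pi_j$ be the orthogonal projector onto $V_j\cap V_{j-1}^\perp$, where $V_{-1}=\{\mbf 0\}$. For $t\ge1$, put $\mbf A=\sum_{j=0}^{d+1}t^j\mbf\Pi_j$.
\begin{itemize}
\item[(a)] If $\mbf 1_B\in V_1$ for all $B\in\cP$, then $\gamma(\cP)\le9t^2$ and $\kappa(\cP)\le81t^4$.
\item[(b)] For every $\cP$ and every $B\in\cP$, we have $\gamma(\cP)\ge t^{2d+2}\dist(\mbf 1_B,V_d)^2/m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\mbf f$ be a sign vector that is constant on blocks, and let $\mbf F=\diag(\mbf f)$. Since $\mbf F$ is symmetric and maps $V_j$ into $V_{j+1}$, we have $\mbf\Pi_i\mbf F\mbf\Pi_j=\mbf 0$ for $|i-j|>1$. Hence
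$$\mbf A\mbf F\mbf A^{-1}=\sum_{l=-1}^1t^l\sum_j\mbf\Pi_{j+l}\mbf F\mbf\Pi_j.$$
Each inner sum has norm at most one, so $\mbf F\mbf K\mbf F\preceq9t^2\mbf K$. As $\mbf F^2=\mbf I$, also $\mbf K\preceq9t^2\mbf F\mbf K\mbf F$. The average of $\mbf F\mbf K\mbf F$ over all such sign vectors is $\mbf K_\cP$.

(b) We have $\mbf 1^\rmt\mbf K\mbf 1=m$ and $\mbf 1^\rmt\mbf K_\cP\mbf 1\ge\|\mbf A\mbf 1_B\|_2^2\ge t^{2d+2}\|\mbf\Pi_{d+1}\mbf 1_B\|_2^2$.
\end{proof}

Let $Y$ and $\Sigma$ be finite sets. We call the elements of $Y^\Sigma$ words and measure their distance by the number of differing positions. A real function on $Y^\Sigma$ has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ positions. The degree of a product is at most the sum of the degrees. We use the following result of Nisan and Szegedy \cite{ns}: if a function $\{0,1\}^h\to\{0,1\}$ has degree at most $d$, and its value at each unit vector differs from its value at the origin, then $h\le2d^2$. The next lemma is a standard consequence, stated for general alphabets.

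\begin{lemma}\label{degree}
Let $g$ have degree at most $d\ge1$ on $Y^\Sigma$, and let $o$ be a word.
\begin{itemize}
\item[(a)] If $g$ vanishes within distance $d$ of $o$, then $g=0$.
\item[(b)] If $g$ takes values in $\{0,1\}$ and $g(o)=1$, then there is a set $L\subseteq\Sigma$ with $1\le|L|\le2d^3$ such that $g(y)=1$ whenever $y$ agrees with $o$ on $L$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise take $y$ closest to $o$ with $g(y)\ne0$. The words that agree with $o$ or $y$ at every position form a cube of dimension greater than $d$. The alternating sum of $g$ over this cube is zero by the degree bound. It also equals $\pm g(y)$, a contradiction.

(b) Choose a maximal family of zeros $y^1,\ldots,y^h$ of $g$ that differ from $o$ on pairwise disjoint sets of at most $d$ positions each. Switching these $h$ modifications on and off defines a function on $\{0,1\}^h$ of degree at most $d$, so $h\le2d^2$. Let $L$ be the union of the sets, and fix the positions in $L$ to their values in $o$. By maximality, the restriction of $1-g$ vanishes within distance $d$ of $o$. By (a), it vanishes identically. If $L$ is empty, replace it by any single position.
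\end{proof}

We reduce from label cover. An instance consists of a simple bipartite graph on $U\cup W$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge. Labels $a_u\in\Sigma$ and $a_w\in\Sigma'$ satisfy the edge $uw$ if $\pi_{uw}(a_u)=a_w$. The PCP theorem \cite{almss} and parallel repetition \cite{raz}, applied to the formulas of \cite{feige} with five occurrences per variable, give a constant $c_0>0$ with the following property. For each fixed integer $\rho\ge1$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $2^{-c_0\rho}$ can be satisfied. Here $|\Sigma|=7^\rho$, $|\Sigma'|=2^\rho$, and the vertices of $U$ and $W$ have degrees $3^\rho$ and $5^\rho$, respectively.

\begin{theorem}\label{hard}
There is a constant $c>0$ such that, for every sufficiently large fixed $\tau$, some integer $d\ge c\log\tau/\log\log\tau$ has the following property. Let $C\ge1$ be any integer. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds, for every nonsingular rational $m\times m$ matrix, a partition $\cQ$ with blocks of at most $d\tau$ rows and
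$$\gamma(\cQ)\le m^C\gamma_\tau^{\,d}.$$
The same holds for the guarantee $\kappa(\cQ)\le m^C\kappa_\tau^{\,d/2}$.
\end{theorem}

\begin{proof}
{\it Construction}. For $d\ge2$, let $\rho=O(\log d)$ be the least integer with $2^{c_0\rho}>8d^6$ and $5^\rho\ge4d$. Take a label cover instance with this $\rho$. For $u\in U$, let $Y_u$ be the set of vertices of $U$ that share a neighbor with $u$, including $u$ itself. Then $|Y_u|\le15^\rho$, and $u'\in Y_u$ if and only if $u\in Y_{u'}$. Let $o_u\in Y_u^\Sigma$ be the word all of whose letters are $u$.

If $u\ne u'$ have a common neighbor $w$, a \emph{test word} for $(u,w,u')$ is a word $y\in\{u,u'\}^{\Sigma'}$ in which one of the two letters occurs at most $2d$ times. Write $y\pi_{uw}\in Y_u^\Sigma$ for the word $a\mapsto y(\pi_{uw}(a))$. Let $X_u\subseteq Y_u^\Sigma$ consist of the words within distance $2d$ of $o_u$ and all words $y\pi_{uw}$ that arise from test words. All alphabets, label sets and vertex degrees have size $d^{O(1)}$. Hence, for an absolute constant $c_1$,
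$$\sum_{u'\in Y_u}|X_{u'}|\le d^{c_1d}.$$
Given $\tau$, take the largest $d$ with $2d^{c_1d}\le\tau$. Then $d\ge c\log\tau/\log\log\tau$.

Our row indices are the pairs $(u,y)$ with $y\in X_u$, together with $\lfloor\tau/2\rfloor$ additional copies of each $(u,o_u)$. Let $m$ be their number. For $1\le j\le d$, let $V_j$ be the space of functions $g$ on these indices such that
\begin{itemize}
\item[(i)] for each $u$, $g$ takes the same value on all copies of $(u,o_u)$;
\item[(ii)] $g(u,y\pi_{uw})=g(u',y\pi_{u'w})$ for every test word $y$ for every $(u,w,u')$;
\item[(iii)] each $g(u,\cdot)$ extends to a function of degree at most $j$ on $Y_u^\Sigma$.
\end{itemize}
With $V_0$ the constants and $V_{d+1}=\R^m$, these spaces satisfy the assumptions of Lemma \ref{filtration}. Let $\mbf A$ be the matrix of that lemma for $t=9^d\tau^\tau m^C$. It is nonsingular and rational, and it can be computed in polynomial time.

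{\it Satisfiable instances}. Given labels that satisfy all edges, place $(u,y)$ in the block named $y(a_u)$. The block named $v$ has at most $\lfloor\tau/2\rfloor+\sum_{u\in Y_v}|X_u|\le\tau$ elements. Its indicator satisfies (i), and (iii) with $j=1$. It satisfies (ii) because both indices there are placed in the block named $y(a_w)$. By Lemma \ref{filtration}(a),
\begin{equation}\label{yes}
\gamma_\tau\le9t^2,\qquad\kappa_\tau\le81t^4.
\end{equation}

{\it Decoding a partition}. Suppose that a partition has blocks of size at most $d\tau$, all with indicators in $V_d$. We show that a fraction $1/(8d^6)$ of the edges can be satisfied.

Let $B(u)$ be the block containing $(u,o_u)$. By (i) it contains all copies of this index, and there are more than $\tau/2$ of them. So each block equals $B(u)$ for fewer than $2d$ vertices $u$. Let $g_u$ be an extension of $\mbf 1_{B(u)}(u,\cdot)$ of degree at most $d$. The function $g_u^2-g_u$ has degree at most $2d$ and vanishes within distance $2d$ of $o_u$. By Lemma \ref{degree}(a), $g_u$ takes values in $\{0,1\}$ everywhere. Let $L_u$ be the set given by Lemma \ref{degree}(b) for $g_u$ and $o_u$.

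Let $u,u'$ be neighbors of $w$ with $B(u)\ne B(u')$. The function
$$y\mapsto g_u(y\pi_{uw})\,g_{u'}(y\pi_{u'w}),\qquad y\in\{u,u'\}^{\Sigma'},$$
has degree at most $2d$. At a test word, by (ii), it is the product of the indicators of $B(u)$ and $B(u')$ at one and the same index, which is zero. By Lemma \ref{degree}(a) it vanishes identically. If $\pi_{uw}(L_u)$ and $\pi_{u'w}(L_{u'})$ were disjoint, a word equal to $u$ on the first set and to $u'$ on the second would give it the value one. Therefore
$$\pi_{uw}(L_u)\cap\pi_{u'w}(L_{u'})\ne\emptyset.$$

Label each $u$ by a uniform element of $L_u$. For each $w$, fix a neighbor $u'$ and label $w$ by the image under $\pi_{u'w}$ of an independent uniform element of $L_{u'}$. Since $5^\rho\ge4d$, at least half of the neighbors $u$ of $w$ have $B(u)\ne B(u')$. Each such edge is satisfied with probability at least $1/(4d^6)$. The expected fraction of satisfied edges is thus at least $1/(8d^6)>2^{-c_0\rho}$.

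{\it The gap}. Suppose now that at most a fraction $2^{-c_0\rho}$ of the edges can be satisfied. Then every partition $\cQ$ with blocks of size at most $d\tau$ has a block $B$ with $\mbf 1_B\notin V_d$. We claim that $\dist(\mbf 1_B,V_d)^2\ge\tau^{-\tau}$.

If (i) or (ii) fails, the squared distance is at least $1/2$. If (iii) fails at $u$, restrict to the at most $\tau$ coordinates in $X_u$. There the functions of degree at most $d$ have a basis of $\{0,1\}$ vectors. The squared distance to their span is a quotient of two Gram determinants. The numerator is a positive integer, and the denominator is at most $\tau^\tau$ by Hadamard's inequality. This proves the claim.

Lemma \ref{filtration}(b) now gives
$$\kappa(\cQ)\ge\gamma(\cQ)\ge t^{2d+1}>m^C9^dt^{2d}.$$
On satisfiable instances, (\ref{yes}) shows that either guarantee in the theorem yields $\gamma(\cQ)\le m^C9^dt^{2d}$. One semidefiniteness test distinguishes the two cases.
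\end{proof}

\begin{remark}
For a partition that refines all feasible ones, the exponent $1+\log_2\tau$ is exact when $\tau=2^d$. Index the rows by $\{0,1\}^{d+1}$ and let $V_j$ consist of the functions of degree at most $j$. By Lemma \ref{filtration}, the $d+1$ bisections along coordinates are feasible for $\theta=9t^2$. Their common refinement consists of singletons and has $\gamma\ge(t/2)^{2d+2}=(\theta/36)^{1+\log_2\tau}$.
\end{remark}

\subsection{Dependent rows}

The results of Section 2 require the vectors being grouped to be independent. This assumption cannot be dropped. Bansal and Xu \cite{bansal} proved a similarly strong inapproximability result for the different problem of selecting vectors under partition constraints.

\begin{theorem}\label{dep}
For rational matrices of full column rank, it is NP-hard to distinguish the case $\gamma_3\le1$, $\kappa_3\le4$ from the case $\kappa_3\ge\gamma_3\ge2^m$.
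\end{theorem}

\begin{proof}
Satisfiability is NP-hard for formulas with at most three literals per clause and at most three occurrences per variable \cite{tovey}. After removing pure literals and changing signs, each variable occurs once negatively and once or twice positively. Represent it by a path with one edge per occurrence, the second edge being the negative one, and color each edge by its clause. The formula is satisfiable if and only if this disjoint union of paths has a matching that contains every color.

Let $\mbf A$ have one column for each vertex and one for each clause. Its rows are the unit vectors $\mbf e_v$ for the vertices $v$, and the vectors $\mbf e_v+\mbf e_{v'}+\varepsilon\mbf e_c$ for the edges $vv'$ of color $c$, where $\varepsilon=4^{-m}$. This matrix has full column rank.

Suppose that a matching has exactly one edge of each color. Group each of its edges with its two endpoints, and leave all other rows as singletons. Then $\mbf H_\cP$ is $\mbf I$ plus the projectors onto the unused edge rows. Each column meets at most three edge rows, so $\mbf I\preceq\mbf H_\cP\preceq4\mbf I$.

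Now suppose that there is no such matching, and let $\cP$ have blocks of at most three rows. Consider the parts of the rows that lie in the vertex columns. A dependency among them involves a nonempty forest of edges and the vertex rows of all its leaves. So a block with dependent vertex parts consists of one edge and its two endpoints. The edges of these blocks form a matching, which misses some color $c$. The row spaces of these blocks are orthogonal to $\mbf e_c$.

For any other block $B$, the Gram matrix of the vertex parts has order at most three, determinant at least one, and trace at most six. Its least eigenvalue is therefore at least $1/9$. A unit vector $(\mbf A_{B,:})^\rmt\mbf y$ then has $\|\mbf y\|_2\le3$, and its entry in column $c$ is at most $3\sqrt3\,\varepsilon$ in modulus. Hence $\mbf e_c^\rmt\mbf H_\cP\mbf e_c\le27m\varepsilon^2\le2^{-m}$.
\end{proof}

\section{Concluding remarks}

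For independent rows, forced merges produce a partition whose condition number is bounded in terms of the block size and the optimum alone. For bounded $\tau$ and $\theta$, they can be carried out in nearly linear time. Assuming $\mathrm P\ne\mathrm{NP}$, the best exponent attainable in polynomial time for fixed $\tau$ lies between $c\log\tau/\log\log\tau$ and $1+\log_2\tau$.

Two gaps remain. One is the factor $\log\log\tau$. The other is whether the exponent $O(\log^2\tau)$ can be lowered to $O(\log\tau)$ without an exhaustive search over subsets. Our constants are large, the analysis assumes exact arithmetic, and we have run no experiments, so we make no claim about practical performance. The hardness results concern disjoint blocks, and it would be useful to know how much a fast algorithm can gain from overlap.

\end{document}
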